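# A Pathwise Error Law for Rough Lognormal Permeability and the Variance of Multilevel Best Linear Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effective permeability $Z$ of the unit square or cube ($d=2,3$) for a lognormal Matérn coefficient of smoothness $0<\nu<1$, with flow cell or periodic boundary conditions. Let $Z^h$ be its approximation by multilinear finite elements on a uniform mesh, with the coefficient sampled at cell midpoints. We prove that the error has exact order $h^{2\nu}$ but is, up to a higher order remainder, a deterministic multiple of $Z$. For $d=2$, and for the periodic problem with $d=3$ and $\nu<1/2$, the remainder has exact order $h^{\nu+d/2}$ and satisfies a mixed Gaussian limit theorem jointly over levels. No function of the sampled coefficient values approximates $Z$ to a higher order. In these cases our results determine the order of the variance bounds of Schaden and Ullmann. The bound for multilevel Monte Carlo has order $h^{4\nu}$, the bound for all linear unbiased estimators has order $h^{2\nu+d}$, and coupling two models attains the latter order. For the exponential covariance with $d=3$ we obtain the same exponents up to an arbitrarily small loss.

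**Key words.** Uncertainty quantification, best linear unbiased estimator, lognormal diffusion, error expansion, renormalization, central limit theorem

**AMS subject classifications.** 35R60, 60F05, 62J05, 65C05, 65N30

## 1. Introduction.

Multilevel estimators combine samples of models $Z_1,\dots,Z_L$ of increasing accuracy and cost. Schaden and Ullmann [14] identified the best linear unbiased estimator (BLUE) for this task, and its version with optimal sample allocation (SAOB). They compared estimators through the variance that remains, per sample of $Z_L$, when all other models can be sampled without limit. For multilevel Monte Carlo (MLMC) [7] this number is $\operatorname{Var}(Z_L-Z_{L-1})$. For the BLUE that couples the $k$ finest models it is

$$\gamma_k:=\min_{x\in\mathbb R^k,\ x_0=1}\operatorname{Var}\Big(\sum_{i=0}^{k-1}x_iZ_{L-i}\Big).\tag{1.1}$$

Multifidelity Monte Carlo [13] is limited by $\gamma_2$, and every linear unbiased estimator is limited by $\gamma_{\min}:=\gamma_L$; see also [8].

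These statements hold for any covariance matrix, so they do not tell us how far apart the bounds are for a partial differential equation (PDE). Convergence rates for PDE models are left open in [14]. The sequel [15] derives upper complexity bounds by assuming a pathwise expansion of the discretization error [15, Assumption 3.7].

To our knowledge, no such expansion has been proved in two or three dimensions for the rough lognormal coefficients of groundwater flow [5]. For Matérn smoothness $\nu<1$, the analysis in [4, 17] gives mean square rates below $2\nu$ for functionals, and below $\nu$ in the presence of quadrature [17, Proposition 3.4, Remark 3.5]. Hall et al. [10] show that unresolved frequencies contribute to the error at leading order, and they estimate this contribution under an assumption on scales.

We determine the structure of the error for the effective permeability $Z$ and a standard finite element approximation $Z^h$, both defined in Section 2. For $d\in\{2,3\}$ and $0<\nu<1$ we prove that, in mean square,

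$$Z^h=\big(1+\kappa_1h^{2\nu}+\kappa_2h^{4\nu}+\cdots\big)Z+O(h^q)\qquad\text{for every }q<s,\tag{1.2}$$

with deterministic $\kappa_j$ and $\kappa_1>0$. Here $s=\min\{2,\nu+d/2\}$ in the periodic case, and $s=\min\{2,\nu+d/2,1+2\nu\}$ for the flow cell. However many terms (1.2) contains, a single regression weight removes all of them. The fixed weights of MLMC do not.

The main contributions are the following.

1. We prove the expansion (1.2) in Theorem 5.2.
2. For $d=2$, and for the periodic problem with $d=3$ and $\nu<1/2$, we prove a joint limit theorem for the remainders at order $h^{\nu+d/2}$ (Theorem 6.1).
3. We show in all cases that no method using the same coefficient values can exceed this order (Lemma 7.1).
4. In the cases of item 2 we find the exact asymptotics of each $\gamma_k$, $k\ge2$, and the exact order of $\gamma_{\min}$ (Theorem 7.2).

Several ideas come from elsewhere. The heuristic that unresolved scales multiply a lognormal permeability by a constant is familiar from coarse graining in hydrology [2]. Optimized level weights are studied in [11], and the lattice sums in Theorem 6.1 are those of systematic sampling [16]. Our local error form is modeled on the homogenization commutator [6]. We propagate it through the scales by harmonic approximation, in the spirit of [1, 3], and choose counterterms order by order, as in renormalization theory [9]. Homogenization theorems do not apply directly, because the coefficient has no scale separation. Instead we use that its contrast is small on small cubes.

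Section 2 defines the models. Sections 3 and 4 contain the local analysis. Sections 5 and 6 prove the expansion and the limit theorem. Section 7 applies them to multilevel estimators, and Section 8 lists what remains open.

## 2. Model problem.

### 2.1. The model family.

Let $d\in\{2,3\}$, $0<\nu<1$, $D=(0,1)^d$ and $s_*:=\nu+d/2$. Let $W$ be white noise and put

$$a=e^g,\qquad g=K*W,\qquad \widehat K(\xi)=c_K(\xi_0^2+|\xi|^2)^{-s_*/2},$$

where $c_K,\xi_0>0$ and $\widehat K(\xi)=\int K(x)e^{-i\xi\cdot x}dx$. Thus $g$ is a Matérn field with arbitrary variance and correlation length. The value $\nu=1/2$ gives the exponential covariance. We consider two cases.

- *Flow cell.* The noise lives on $\mathbb R^d$, and $\mathcal H$ consists of the functions in $H^1(D)$ that vanish on the faces $x_1\in\{0,1\}$.
- *Periodic.* The noise lives on the unit torus, and $\mathcal H$ consists of the periodic $H^1$ functions.

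The effective permeability is

$$Z:=\min_{v\in x_1+\mathcal H}\int_Da|\nabla v|^2.\tag{2.1}$$

We write $u$ for the minimizer and $\mathcal E:=a|\nabla u|^2$ for its energy density.

On the uniform mesh of cubes of side $h$, let $f^\flat$ be the piecewise constant function that agrees with $f$ at the cell midpoints. We define $Z^h$ and $u^h$ by replacing $a$ with $a^\flat$ in (2.1) and minimizing over continuous, piecewise multilinear functions. The models are $Z_\ell:=Z^{h_\ell}$ with $h_\ell=2^{-\ell}$. Comparison with $v=x_1$ shows that $Z$, $Z^h$, $\|\nabla u\|_{L^2}$ and $\|\nabla u^h\|_{L^2}$ are at most $e^{\|g\|_\infty}$.

The flow cell reduces to a periodic problem. Define the folding map

$$S_N(x):=\big(\operatorname{dist}(x_i,2N\mathbb Z)\big)_{i=1}^d\in[0,N]^d.$$

Extend $u-x_1$ oddly across the Dirichlet faces and evenly across the other faces. The extension solves the problem with period $2$ and coefficient $a\circ S_1$, because the mean zero solution of that problem is unique and therefore has these symmetries. The same holds for $u^h$.

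Put $\beta:=1$ for the flow cell and $\beta:=d/2$ in the periodic case, and let

$$s:=\min\{2,\ s_*,\ 2\nu+\beta\},\qquad \bar s:=\min\{2,\ \nu+1+d/4,\ 2\nu+\beta\}.$$

Then $2\nu<s\le\bar s$. Our sharpest results need the condition

$$d=2,\quad\text{or}\quad d=3\text{ with periodic boundary conditions and }\nu<1/2.\tag{R}$$

Under (R) we have $s=s_*<\bar s$.

We write $\|\cdot\|_p$ for the norm in $L^p(\Omega)$. Constants hidden in $\lesssim$ may depend on the model and on fixed parameters, but never on the mesh size, a length scale or a position.

### 2.2. Scale decomposition.

Let $\chi$ be smooth and radial, equal to one near the origin and supported in the unit ball. Define

$$X_r:=k_r*W,\qquad k_r(x):=|x|^{\nu-d/2}\chi(x/r).$$

The value $X_r(x)$ depends only on the noise within distance $r$ of $x$. We have $\widehat k_r(\xi)=r^{s_*}\widehat k_1(r\xi)$. The function $\widehat k_1$ is bounded, and at infinity it equals $c_0|\xi|^{-s_*}$, with $c_0>0$, up to a rapidly decreasing term. With $\sigma:=c_K/c_0$ we obtain

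$$g=\sigma X_1+g_0,\tag{2.2}$$

where the Fourier multiplier of $g_0$ is $O((1+|\xi|)^{-s_*-2})$. Hence $\|g_0\|_{C^2(\bar D)}$ has all moments.

For noise on $\mathbb R^d$ and $c>0$, the family $(X_{cr}(cx))_{r,x}$ has the law of $(c^\nu X_r(x))_{r,x}$. Since $k_2-k_1$ is smooth, this gives, for cubes $Q$ of side $\lesssim r$ and all $j$ and $p<\infty$,

$$\big\|\sup_Q|X_r|\big\|_p\lesssim r^\nu,\qquad \big\|\sup_Q|\nabla^j(X_{2r}-X_r)|\big\|_p\lesssim r^{\nu-j}.\tag{2.3}$$

These bounds persist for periodic noise if $r$ is at most the period. Indeed, on $Q$ the periodic field is then a sum of boundedly many conditional expectations of translates of the nonperiodic field.

## 3. Local error forms.

In Sections 3 and 4 the mesh size is one, $W$ is white noise on $\mathbb R^d$, and all scales are powers of two.

Let $\mathcal V$ be the space of complex valued, continuous, piecewise multilinear functions. Let $I$ be the nodal interpolant and $(\operatorname{hat}_j)_{j\in\mathbb Z^d}$ the nodal basis. The operator

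$$\Pi v:=\sum_j\operatorname{hat}_j\int\operatorname{hat}_jv$$

is symmetric, reproduces affine functions and is locally bounded in the $H^1$ seminorm. In particular, $|\Pi\psi-\psi|\lesssim\|\nabla^2\psi\|_\infty$.

### 3.1. Definition of the forms.

A *patch* of scale $r\ge4$ is a cube $Q=z+(-2r,2r)^d$ with $z\in r\mathbb Z^d$. Its *core* is $z+[-r,r]^d$. We use the scaled norms

$$|U|_Q^2:=r^{-d}\int_Q|\nabla U|^2,\qquad \|\psi\|_{r,Q}:=\sum_{j=0}^2r^j\sup_Q|\nabla^j\psi|.$$

Fix a smooth $\zeta\ge0$ that is supported in $[-1,1]^d$, is invariant under signed permutations, and satisfies $\sum_{j\in\mathbb Z^d}\zeta(\cdot-j)=1$. Then $\int\zeta=1$. Put $\zeta_z:=\zeta((\cdot-z)/r)$ and $\omega_m:=m^{-d}\zeta(\cdot/m)$.

Let $f$ be continuous and complex valued, with $\|f-c\|_{L^\infty(Q)}\le1/4$ for some constant $c$. Given $U\in\mathcal V$, let $u\in\mathcal V$ be the Galerkin solution of $\operatorname{div}(e^{f^\flat}\nabla u)=0$ in $Q$ with boundary values $U$. Given $V\in H^1(Q)$, let $v$ solve $\operatorname{div}(e^f\nabla v)=0$ in $Q$ with boundary values $V$. For a bounded function $\lambda$ and a function $\eta\in C^2$ supported in the core, define

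$$B(f,\lambda;\eta,U,V):=r^{-d}\int_Q\eta\,\big(e^{f^\flat}\nabla u\cdot\nabla\Pi v-\lambda e^f\nabla u\cdot\nabla v\big).$$

Adding a constant $c$ to $f$ multiplies $B$ by $e^c$. Adding constants to $U$ or $V$ has no effect. By the Lax–Milgram lemma, $u$, $v$ and $B$ are holomorphic in $f$. For $\|f\|_\infty\le1/4$ we have

$$|u|_Q\le C|U|_Q,\quad |v|_Q\le C|V|_Q,\quad |B|\le C(1+\|\lambda\|_\infty)\|\eta\|_\infty|U|_Q|V|_Q,\tag{3.1}$$

where $C$ depends only on $d$.

We now insert the random field. This requires three further objects.

- A polynomial $\lambda(t)=\sum_n\lambda_nt^n$ is *admissible* if it is real and even and $\lambda_0=1$.
- A *fold* $S$ is the identity or, for the flow cell only, a map $S_N$ with $N\ge r$.
- With $A_r:=X_r^\flat-X_r$ and $Y_m:=\omega_m*A_m$, the symbol $Y$ denotes either $0$ or $Y_m$ with $m\le r$. The second choice is needed only for Section 6.

For small complex $t$ we expand

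$$F(t;\varphi,\eta,U,V):=B\big((tX_r+\varphi)\circ S,\ \lambda(t)+tY\circ S;\ \eta,U,V\big)=\sum_{n\ge0}t^nB_n(\varphi,\eta,U,V).$$

We write $F^{r,z}$ and $B_n^{r,z}$ when the patch matters. A number $\rho\in(0,1/8]$ will be fixed in Lemma 4.1. Let

$$\|B_n\|:=\sup\big\{|B_n(\varphi,\eta,U,V)|:\ \|\varphi\|_{r,S(Q)}\le\rho,\ \|\eta\|_{r,Q}\le1,\ |U|_Q\le1,\ |V|_Q\le1\big\},$$

where all arguments may be complex. The supremum is taken for each realization, so we may later insert random arguments. Finally, put

$$E_n(r):=\sup_{z,S}\big\|\,\|B_n^{r,z}\|\,\big\|_{p_n},\qquad p_n:=2+\frac1{n+1}.$$

This quantity depends on $\lambda_0,\dots,\lambda_n$ and on $Y$.

### 3.2. Basic properties.

**Lemma 3.1.** *In the following, suprema of fields are taken over $S(Q)$.*

*(i) The number $E_n(r)$ is finite. Changing $\lambda_k$ by $\Delta$, where $k\le n$, changes $B_n$ in norm by $\lesssim|\Delta|\,\|X_r\|_\infty^{n-k}$. Replacing $Y=0$ by $Y_m$ leaves $B_0$ unchanged and changes $B_n$, $n\ge1$, by $\lesssim\|Y_m\|_\infty\|X_r\|_\infty^{n-1}$.*

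*(ii) If $S$ is an isometry on $Q$, then*

$$\mathbb E\,B_n(0,\zeta_z,x_i,x_j)=(\mu_n(r)-\lambda_n)\delta_{ij},$$

*where $\mu_n(r)$ depends only on $r$, $Y$ and $\lambda_0,\dots,\lambda_{n-1}$. Moreover, $\mu_0=1$, and $\mu_n=0$ for odd $n$.*

*(iii) Let $E_n^*(r)$ be the value of $E_n(r)$ for $\lambda_n=\mu_n(r)$. There is a constant $C_d$, depending only on $d$, such that for every admissible $\lambda$,*

$$E_n^*(r)+|\mu_n(r)-\lambda_n|\le C_dE_n(r),\qquad E_n(r)\le E_n^*(r)+C_d|\mu_n(r)-\lambda_n|.$$

*Proof.* Part (i) follows from (3.1) and Cauchy's estimate on the disc $|t|\le1/(8\|X_r\|_\infty)$, applied separately to the two terms of $B$ and to each term of $\lambda(t)+tY\circ S$.

The joint law of $(X_r,Y)$ is invariant under lattice translations and signed permutations. These maps commute with $\flat$, $I$ and $\Pi$. Hence the mean in (ii) is a multiple of $\delta_{ij}$ and is independent of $z$ and $S$. The coefficient of $\lambda_n$ is $-\delta_{ij}\int\zeta$. For $n=0$ the local solutions are $x_i$ and $x_j$, so $\mu_0=1$. Replacing $W$ by $-W$ turns $F(t)$ into $F(-t)$, so $B_n$ has mean zero for odd $n$.

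By (ii), $|\mu_n(r)-\lambda_n|\le CE_n(r)$. Part (iii) follows from this and from (i) with $k=n$, where the constant depends only on $d$. ∎

The first order term can be estimated directly. Let

$$\mathcal A(r):=\sup_{z,S,i,j}\|B_1^{r,z}(0,\zeta_z,x_i,x_j)\|_3.$$

**Lemma 3.2** (First order term).

*(i) If $Y=0$, then $\mathcal A(r)\lesssim r^{\nu-q}$ for every $q<\min\{2,s_*\}$.*

*(ii) Let $s_*<2$, $0<c\le\min\{1/2,2-s_*\}$ and $Y=Y_m$. Then $\mathcal A(r)\lesssim r^{\nu-s_*}(m/r)^c$ for $m\le r\le m^2$. The supremum of $|Y_m|$ over a cube of side $\lesssim m$ is $\lesssim m^{-d/2}$ in every $L^p(\Omega)$, $p<\infty$.*

*Proof.* For a function $\psi$ that is Lipschitz on each mesh cell $T$, put

$$[\psi]_r^2:=\sum_T\big(\|\psi\|_{L^\infty(T)}+r\|\nabla\psi\|_{L^\infty(T)}\big)^2.$$

We claim that, for $r\ge1$,

$$\Big\|\int\psi A_1\Big\|_2\lesssim[\psi]_1,\qquad \Big\|\int\psi(A_{2r}-A_r)\Big\|_2\lesssim r^{s_*-2}[\psi]_r.\tag{3.2}$$

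Let $X'=X_{2r}-X_r$. Taylor expansion at the midpoint of $T$ bounds $|\int_T\psi(X'^\flat-X')|$ by a multiple of $\|\psi\|\|\nabla^2X'\|+\|\nabla\psi\|\|\nabla X'\|$, with norms in $L^\infty(T)$. By (2.3) this is $\lesssim r^{\nu-2}(\|\psi\|+r\|\nabla\psi\|)$ in $L^2(\Omega)$. Each cell integral is centered and is independent of all but $O(r^d)$ others. This proves the second bound. The first follows in the same way without Taylor expansion.

Next, write the local solution as $v=x_j+tv_1+O(t^2)$. Then $v_1\in H_0^1(Q)$ and $|v_1|_Q\lesssim\|X_r\|_\infty$. The first order correction of $u$ cancels between the two terms of $B$, and we find

$$B_1(0,\zeta_z,x_i,x_j)=\delta_{ij}r^{-d}\int\zeta_z\,(A_r-Y)\circ S+r^{-d}\int\zeta_z\,\partial_i(\Pi v_1-v_1).\tag{3.3}$$

The last integral equals $\int(\partial_i\zeta_z-\Pi\partial_i\zeta_z)v_1$, and the bracket is $O(r^{-3})$. By Poincaré's inequality the second term of (3.3) is $\lesssim r^{\nu-2}$ in $L^3(\Omega)$.

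The core consists of $2^d$ cubes of side $r$, on each of which $S$ is an isometry. So the first integral in (3.3) is a sum of $2^d$ Gaussian variables $\int\psi(A_r-Y)$. Each $\psi$ is supported on a lattice cube of side $r$ and satisfies $|\psi|+r|\nabla\psi|\lesssim1$ there. Thus $[\psi]_r\lesssim r^{d/2}$, and summing (3.2) over dyadic scales gives (i).

For (ii), write

$$\int\psi(A_r-Y_m)=\int\psi(A_r-A_m)+\int(\psi-\omega_m*\psi)A_m.$$

By (3.2) the first term is $\lesssim m^{s_*-2}r^{d/2}$, and the second is $\lesssim[\psi-\omega_m*\psi]_m\lesssim r^{d/2}(m/r)^{1/2}$. In the last bound the dominant contribution comes from the layer of width $m$ around the boundary of the cube. Since $1/r\le1/m\le m/r$, the estimate for $\mathcal A(r)$ follows.

Finally, (3.2) gives $\|\nabla^jY_m(x)\|_2\lesssim m^{-d/2-j}$. Gaussianity and the Sobolev embedding give the bound on the supremum. ∎

## 4. Change of scale.

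### 4.1. One step.

The next lemma is the core of the proof. Once the mean of $B_n$ has been removed, passing to a larger patch contracts $B_n$, up to terms of lower order in $t$. Put

$$\beta_0:=2,\qquad\beta_1:=1+d/4,\qquad\beta_n:=\beta\quad(n\ge2),$$

so that $\bar s=\min_n(n\nu+\beta_n)$.

**Lemma 4.1.** *There are constants $\Theta_0$ and $C_0$, depending only on $d$, with the following property. For each power of two $\Theta\ge\Theta_0$ one can choose $\rho$ and $r_0$ such that, whenever $r\ge r_0$ and $\lambda$ is admissible with $\lambda_n=\mu_n(r)$,*

$$E_n(\Theta r)\le C_0\Theta^{-\beta_n}E_n(r)+C\sum_{k<n}r^{(n-k)\nu}E_k(r)+C\,\mathbf 1_{n=1}\,\mathcal A(r).\tag{4.1}$$

*The constant $C$ may depend on $n$ and $\Theta$, but not on $r$, $\lambda$ or $Y$.*

*Proof.* Let $R=\Theta r$. Fix a patch $Q$ of scale $R$ with center $z$, a fold $S$, and arguments $\varphi,\eta,U,V$ as in the definition of $\|B_n^{R,z}\|$. Let $y$ range over the points of $r\mathbb Z^d$ in the core of $Q$. Denote the corresponding patches of scale $r$ by $Q_y$.

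*Step 1: Localization.* Let $u(t),v(t)$ be the local solutions on $Q$. Their restrictions to $Q_y$ are local solutions there. With $\varphi_y:=\varphi-\varphi(Sy)$ and $X':=X_R-X_r$, the partition of unity gives

$$F^{R,z}(t;\varphi,\eta,U,V)=\Theta^{-d}\sum_ye^{\varphi(Sy)}\sum_{k\ge0}t^kB_k^{r,y}\big(\varphi_y+tX',\eta\zeta_y,u(t),v(t)\big).\tag{4.2}$$

For $\Theta_0$ large we have $\|\varphi_y\|_{r,S(Q_y)}\le C\rho/\Theta\le\rho/2$. Let $G:=\sup_{S(Q)}|X_R|+\|X'\|_{r,S(Q)}$. By (2.3), $\|G\|_p\lesssim r^\nu$ for all $p<\infty$.

On the disc $|t|\le\rho/(2G)$, the factor $B_k^{r,y}(\dots)$ in (4.2) is holomorphic and $\lesssim\|B_k^{r,y}\|$. Its Taylor coefficient of order $n-k$ is therefore $\lesssim G^{n-k}\|B_k^{r,y}\|$. For $k<n$ we have $p_k>p_n$, and Hölder's inequality gives the sum in (4.1). It remains to estimate

$$\mathcal T:=\Theta^{-d}\sum_ye^{\varphi(Sy)}B_n^{r,y}\big(\varphi_y,\eta\zeta_y,u(0),v(0)\big).$$

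From here on, all constants depend only on $d$.

*Step 2: Harmonic approximation.* Let $\bar u,\bar v$ be the harmonic functions on $Q$ with boundary values $U,V$. Let $\tilde u$ be the Galerkin solution for $f=0$ with boundary values $U$. The energy estimate gives

$$|u(0)-\tilde u|_Q+|v(0)-\bar v|_Q\le C\rho.$$

Rescale $Q$ to unit size, so that the mesh size is proportional to $1/R$. The function $\tilde u$ is the Ritz approximation of $\bar u$, and $\bar u-\tilde u\in H^1_0(Q)$. Duality on the convex domain $Q$ gives $\|\bar u-\tilde u\|_{L^2(Q)}\le C/R$. For fixed cubes $Q'\Subset Q''\Subset Q$ and large $R$, the interior estimate of Nitsche and Schatz [12] states that

$$\|\bar u-\tilde u\|_{H^1(Q')}\le C\big(R^{-1}\|\bar u\|_{H^2(Q'')}+\|\bar u-\tilde u\|_{L^2(Q'')}\big).$$

We may assume that $\bar u$ has mean zero, so the right-hand side is at most $C/R$. The same bound holds for $\bar u-I\bar u$ on $Q'$.

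In the original units we take $Q'=z+(-3R/2,3R/2)^d$, which contains every $Q_y$. Then

$$|u(0)-I\bar u|_{Q_y}+|v(0)-\bar v|_{Q_y}\le C\Theta^{d/2}(\rho+1/R)\le\Theta^{-2},\tag{4.3}$$

where the last inequality determines our choice of $\rho$ and $r_0$. On $Q'$ we also have $R^{j-1}(|\nabla^j\bar u|+|\nabla^j\bar v|)\le C$ for $1\le j\le3$.

*Step 3: Taylor expansion.* We expand $\eta$ and $\varphi$ to first order, at $y$ and $Sy$ respectively, and $\bar u,\bar v$ to second order at $y$. In the norms of scale $r$ the remainders are $O(\Theta^{-2})$, and $O(\rho\Theta^{-2})$ in the case of $\varphi$. We use (4.3), linearity in the last three arguments, and Cauchy's estimate in the first argument on the ball of radius $\rho$. This yields

$$\mathcal T=\Theta^{-d}\sum_y\Big(\sum_{i,j}c_{ij}(y)b_{ij}(y)+\Theta^{-1}\sum_\iota c_\iota(y)b_\iota(y)+O(\Theta^{-2})\|B_n^{r,y}\|\Big).\tag{4.4}$$

Here

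$$b_{ij}(y)=B_n^{r,y}(0,\zeta_y,x_i,x_j),\qquad c_{ij}=e^{\varphi\circ S}\eta\,\partial_i\bar u\,\partial_j\bar v.$$

With $x':=(x-y)/r$, the variables $b_\iota(y)$ form the finite list

$$\begin{gathered}B_n^{r,y}(0,x_k'\zeta_y,x_i,x_j),\qquad B_n^{r,y}\big(0,\zeta_y,I(rx_i'x_k'),x_j\big),\qquad B_n^{r,y}(0,\zeta_y,x_i,rx_j'x_k'),\\ \partial_\tau\big|_{\tau=0}B_n^{r,y}\big(\tau\rho\,(\cdot-Sy)_k/r,\ \zeta_y,x_i,x_j\big).\end{gathered}$$

The corresponding $c_\iota$ arise from $c_{ij}$ by applying $R\partial_k$ to $\eta$, by applying $\frac R2\partial_k$ to $\partial_i\bar u$ or to $\partial_j\bar v$, or by multiplying with $\rho^{-1}R(\partial_k\varphi)\circ S$.

Each variable $b_{ij}(y)$, $b_\iota(y)$ is bounded by $C\|B_n^{r,y}\|$ and does not involve $\varphi,\eta,U,V$. The core of $Q$ consists of $2^d$ cubes of side $R$, on each of which $S$ is an isometry. On each such cube, and as functions of $y/R$, the $c_{ij}$ are bounded in $C^2$ and the $c_\iota$ are bounded in $C^1$.

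*Step 4: Means.* Call $y$ *regular* if $S$ is an isometry on $Q_y$. For regular $y$ we have $\mathbb Eb_{ij}(y)=0$, because $\lambda_n=\mu_n(r)$. We also have $\mathbb Eb_\iota(y)=0$. Indeed, the reflection $x\mapsto2y-x$ preserves the law of the fields and changes the sign of each $b_\iota$.

In the periodic case all $y$ are regular. For the flow cell, $O(\Theta^{d-1})$ of them are not. Thus the means of the $b_\iota$ contribute at most $C\Theta^{-2}E_n(r)$ to (4.4). The means of the $b_{ij}$ contribute at most $C\Theta^{-1}E_n(r)$ for the flow cell, and nothing in the periodic case.

*Step 5: Fluctuations.* Assign each $y$ to one of the $2^d$ cubes containing it, and consider one cube. Let $b^\circ=b-\mathbb Eb$ for one of the variables above. It depends only on the noise within distance $Cr$ of $Sy$. Hence the $b^\circ(y)$ split into boundedly many families of independent variables. Since $2\le p_n\le3$, the Marcinkiewicz–Zygmund inequality gives

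$$\Big\|\Theta^{-d}\sum_yc(y)b^\circ(y)\Big\|_{p_n}\le C\Theta^{-d/2}E_n(r)\tag{4.5}$$

for each deterministic $c$ with $|c|\le1$.

Now let $c$ be bounded in $C^2$ as a function of $y/R$. Extend it to a periodic function on a fixed larger cube, and let $(\mathsf e_k)_{k\in\mathbb Z^d}$ be the Fourier basis there. The Cauchy–Schwarz inequality gives

$$\Big|\Theta^{-d}\sum_yc\,b^\circ\Big|^2\le C\sum_k(1+|k|)^{-4}\Big|\Theta^{-d}\sum_y\mathsf e_k\,b^\circ\Big|^2.$$

The right-hand side does not involve $c$, and the weights are summable because $d\le3$. By Minkowski's inequality, (4.5) remains true with the supremum over all such $c$ inside the norm.

If $c$ is only bounded in $C^1$, we mollify it at scale $\Theta^{-d/4}$. The error is $O(\Theta^{-d/4})$ and the $C^2$ norm is $O(\Theta^{d/4})$. So the supremum over these $c$ satisfies (4.5) with $\Theta^{-d/4}$ in place of $\Theta^{-d/2}$.

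*Step 6: Conclusion.* For $n\ge2$ the factors of $E_n(r)$ found above are $\Theta^{-2}$, $\Theta^{-1-d/4}$, $\Theta^{-d/2}$ and, for the flow cell, $\Theta^{-1}$. Each is at most $\Theta^{-\beta}$.

For $n=1$ we bound the whole contribution of the $b_{ij}$ by $C\mathcal A(r)$. The remaining factors are at most $\Theta^{-1-d/4}$.

For $n=0$ there are no fluctuations, and $b_{ij}(y)=0$ for every $y$. Only the factor $\Theta^{-2}$ remains. ∎

### 4.2. Choice of the counterterms.

Given $q_0<\bar s$, we fix $\Theta\ge\Theta_0$ such that $C_dC_0\Theta^{q_0-\bar s}\le1/2$. We then fix $\rho$ and $r_0$ by Lemma 4.1.

**Proposition 4.2.** *Let $M\in\mathbb N$ and $0<q\le q_0$ with $q\notin\nu\mathbb Z$. Let $r_0\le r_1\le r_2\le\infty$, with $r_1$ finite, and consider the scales $r=r_1\Theta^j\le r_2$. Let $Y=0$, or $Y=Y_m$ with $m\le r_1$. Suppose that for some admissible polynomial $\lambda^0$ and some $\mathsf K>0$,*

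$$E_n(r_1)\le\mathsf Kr_1^{n\nu}\quad(n\le M),\qquad\mathcal A(r)\le\mathsf Kr^\nu(r_1/r)^q\quad\text{at all these scales}.$$

*Then there is an admissible $\lambda$ of degree at most $M$ such that, for $n\le M$ and at all these scales,*

$$|\lambda_n-\lambda_n^0|\lesssim\mathsf Kr_1^{n\nu},\qquad E_n(r)\lesssim\mathsf Kr^{n\nu}(r_1/r)^q.$$

*The constants are independent of $\mathsf K$, $r_1$, $r_2$ and $m$.*

*Proof.* We use induction on $n$. Suppose that $\lambda_0,\dots,\lambda_{n-1}$ have been chosen. By Lemma 3.1 (i), the bound $E_n(r_1)\lesssim\mathsf Kr_1^{n\nu}$ holds for the coefficients $\lambda_0,\dots,\lambda_{n-1},\lambda_n^0$. Part (iii) of that lemma gives

$$E_n^*(r_1)+|\mu_n(r_1)-\lambda_n^0|\lesssim\mathsf Kr_1^{n\nu}.$$

Apply Lemma 4.1 with $\lambda_n=\mu_n(r)$, and then Lemma 3.1 (iii) at the scale $\Theta r$. The choice of $\Theta$ and the induction hypothesis give

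$$E_n^*(\Theta r)+|\mu_n(\Theta r)-\mu_n(r)|\le\tfrac12\Theta^{n\nu-q}E_n^*(r)+C\mathsf Kr^{n\nu}(r_1/r)^q.$$

By iteration, both $E_n^*(r)$ and $|\mu_n(\Theta r)-\mu_n(r)|$ are $\lesssim\mathsf Kr^{n\nu}(r_1/r)^q$.

If $n\nu>q$, put $\lambda_n:=\mu_n(r_1)$. If $n\nu<q$, let $\lambda_n$ be the value of $\mu_n$ at the last scale, or its limit if $r_2=\infty$. In both cases a geometric sum shows that $|\mu_n(r)-\lambda_n|\lesssim\mathsf Kr^{n\nu}(r_1/r)^q$. Lemma 3.1 (ii) shows that $\lambda$ is admissible, and part (iii) completes the induction. ∎

## 5. The pathwise expansion.

Let $h=1/N$ and rescale space so that the mesh size is one. We build the fields $X_r$ from the rescaled white noise. Then (2.2) becomes

$$g(hx)=tX_N(x)+g_0(hx),\qquad t:=\sigma h^\nu.$$

We now pass from patches of almost macroscopic size to the whole domain.

**Lemma 5.1.** *Let $0<\theta<1/2$, and let $M$ be sufficiently large depending on $\theta$. Let $N^{1-\theta}\le R\le\Theta N^{1-\theta}$. Let $\lambda$ be admissible, of degree at most $M$, with $|\lambda_n|\lesssim R^{n\nu}$. Let $Y=0$, or let $s_*<2$ and $Y=Y_m$ with $N^{1/2}\le m\le R$. Then, for large $N$,*

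$$\Big\|Z^h-\lambda(t)Z-t\int_DY(x/h)\,a\nabla u^h\cdot\nabla u\,dx\Big\|_2\lesssim N^{(d+3)\theta}\Big(\sum_{n\le M}t^nE_n(R)+N^{-2}\Big).$$

*Proof.* We use the rescaled periodic formulation. Its fold is $S=S_N$ for the flow cell and the identity otherwise. The solutions are rescaled so that their gradients are unchanged.

The function $\Pi u-u^h$ is a periodic finite element function, and $u^h-u$ is periodic. Hence $Z^h$ is the average of $a^\flat\nabla u^h\cdot\nabla\Pi u$ over a period, and $Z$ is the average of $a\nabla u^h\cdot\nabla u$.

Put $\Phi:=t(X_N-X_R)+g_0(h\,\cdot)$ and $\Phi_z:=\Phi-\Phi(Sz)$. By the partition of unity, the quantity to be estimated equals

$$\operatorname*{avg}_z\ e^{\Phi(Sz)}F^{R,z}(t;\Phi_z,\zeta_z,u^h,u),\tag{5.1}$$

where $z$ runs through the points of $R\mathbb Z^d$ in one period.

Let $\epsilon:=(R/N)^{\nu/2}$. Consider the event on which $\|g\|_\infty\le\theta\log N$ and, throughout $[0,N]^d$,

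$$|Y|\le1,\qquad t|X_R|+R|\nabla\Phi|+R^2|\nabla^2\Phi|\le\epsilon.$$

Sum (2.3) over dyadic scales and use $\nu<1$. This shows that the supremum of the last expression over a cube of side $R$ is $\lesssim\epsilon^2$ in every $L^p(\Omega)$. For $Y$ we have Lemma 3.2 (ii), and $\|g\|_\infty$ has Gaussian tails. Markov's inequality and a union bound show that the event fails with probability smaller than any power of $1/N$. The quantity in the lemma has a polynomially bounded fourth moment, so the complement of the event is negligible.

On the event we have $\|\Phi_z\|_{R,S(Q)}\le\rho$ for large $N$. Keep the four arguments in (5.1) fixed. Then $F^{R,z}(\tau;\cdot)$ is holomorphic for $|\tau|\le t/(8\epsilon)$. On this disc $|\lambda(\tau)|+|\tau Y|\lesssim1$, because $tR^\nu/\epsilon\lesssim\epsilon$. Thus (3.1) and Cauchy's estimate give

$$|F^{R,z}(t;\Phi_z,\zeta_z,u^h,u)|\lesssim\Big(\sum_{n\le M}t^n\|B_n^{R,z}\|+\epsilon^{M+1}\Big)|u^h|_Q|u|_Q.$$

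For large $M$ we have $\epsilon^{M+1}\lesssim N^{-2}$. Moreover,

$$e^{\Phi(Sz)}|u^h|_Q|u|_Q\lesssim(N/R)^de^{3\|g\|_\infty}\le N^{(d+3)\theta}.$$

In the periodic case $B_n^{R,z}$ sees less than one period of the noise, so it has the law used in Section 3. Taking $L^2(\Omega)$ norms completes the proof. ∎

**Theorem 5.2** (Pathwise expansion). *Let $d\in\{2,3\}$ and $0<\nu<1$, with either boundary condition. Let $J$ be the largest integer with $2J\nu<s$. There are real numbers $\kappa_1,\dots,\kappa_J$, with $\kappa_1>0$, such that for every $q<s$,*

$$\|Z^h-\Lambda_hZ\|_2\lesssim h^q,\qquad\Lambda_h:=1+\sum_{j=1}^J\kappa_jh^{2j\nu}.$$

*Proof.* We may assume $q>2J\nu$. Choose $q_0\in(q,s)\setminus\nu\mathbb Z$, then $\theta$ with $(d+5)\theta\le q_0-q$, and then $M\ge2J$ as in Lemma 5.1.

Apply Proposition 4.2 with the exponent $q_0$, with $Y=0$, $\lambda^0=1$, $r_1=r_0$ and $r_2=\infty$. Its hypotheses hold by Lemmas 3.1 (i) and 3.2 (i). We obtain a polynomial $\lambda$, independent of $h$, such that

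$$E_n(r)\lesssim r^{n\nu-q_0},\qquad n\le M,\quad r=r_0\Theta^j.\tag{5.2}$$

Since $tR^\nu\lesssim1$, Lemma 5.1 gives

$$\|Z^h-\lambda(\sigma h^\nu)Z\|_2\lesssim N^{(d+3)\theta}R^{-q_0}\lesssim h^q.$$

Put $\kappa_j:=\sigma^{2j}\lambda_{2j}$ and discard the terms with $j>J$, which are $O(h^s)$. The $\kappa_j$ do not depend on $q$, because asymptotic expansions are unique and $Z>0$.

It remains to prove $\lambda_2>0$. For $R=r_0\Theta^j$, consider the auxiliary periodic problem with mesh size one, noise of period $P=16R$ and coefficient $e^{tX_R}$. Let $\Delta_R$ be the coefficient of $t^2$ in the discrete minus the exact permeability. The identity (5.1) holds for this problem with $\Phi=0$. Compare the coefficients of $t^2$, and estimate the right-hand side as in Step 1 of Lemma 4.1. Together with (5.2) this gives

$$|\mathbb E\Delta_R-\lambda_2|\lesssim\sum_{k\le2}R^{(2-k)\nu}E_k(R)\lesssim R^{2\nu-q_0}\to0.$$

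The coefficient of $t^2$ in the exact permeability is the spatial average of $\frac12X_R^2-|\mathsf P(X_Re_1)|^2$, where $\mathsf P$ is the orthogonal projection onto gradients of periodic functions. The discrete coefficient has the same form, with $X_R^\flat$ and the projection onto finite element gradients. The terms $X_R^2$ and $(X_R^\flat)^2$ have equal expectations.

Put $\mathsf s_i=\sin(\xi_i/2)$. For the mode $e^{i\xi\cdot x}$ the finite element stiffness symbol is $4\sum_i\mathsf s_i^2\prod_{j\ne i}(1-\frac23\mathsf s_j^2)$. The load in direction $i$ has squared modulus $4\mathsf s_i^2\prod_{j\ne i}(1-\mathsf s_j^2)$. Averaging over the $d$ equivalent directions gives

$$\mathbb E\Delta_R=\frac1{dP^d}\sum_{0\ne\xi\in\frac{2\pi}P\mathbb Z^d}|\widehat k_R(\xi)|^2\big(1-\vartheta(\xi)\big),\qquad \vartheta(\xi):=\frac{\sum_i\mathsf s_i^2\prod_{j\ne i}(1-\mathsf s_j^2)}{\sum_i\mathsf s_i^2\prod_{j\ne i}(1-\frac23\mathsf s_j^2)},$$

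with $\vartheta:=0$ on $2\pi\mathbb Z^d$. All terms are nonnegative. On a small closed ball around $(\pi,\dots,\pi)$ we have $\vartheta<1$, and $\widehat k_R\to c_0|\xi|^{-s_*}$ uniformly there. The corresponding Riemann sums have a positive limit. Hence $\lambda_2>0$. ∎

**Remark 5.3.** Theorem 5.2 verifies the expansion in [15, Assumption 3.7] for these models. It also shows that all random coefficients of that expansion are multiples of one random variable.

## 6. Limit theorem for the remainder.

We now identify the leading part of the error that is not a multiple of $Z$. It is caused by aliasing of the high frequencies of $g$ at the cell midpoints. For $i,j\ge0$ define

$$\Sigma_{ii}:=4^{s_*i}\sum_{0\ne n\in\mathbb Z^d}|2\pi n|^{-2s_*},\qquad\Sigma_{ij}:=4^{s_*\min\{i,j\}}\sum_{0\ne n\in\mathbb Z^d}\frac{(-1)^{n_1+\dots+n_d}}{|2\pi n|^{2s_*}}\quad(i\ne j).$$

**Theorem 6.1** (Limit theorem). *Assume* (R) *and fix $k\ge1$. Put*

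$$\varepsilon_{L,i}:=h_L^{-s_*}\Big(Z_{L-i}-\frac{\mathbb EZ_{L-i}}{\mathbb EZ}Z\Big),\qquad i=0,\dots,k-1.$$

*The matrix $\Sigma=(\Sigma_{ij})_{i,j<k}$ is positive definite. As $L\to\infty$,*

$$(Z,\varepsilon_L)\longrightarrow\big(Z,\ c_K\|\mathcal E\|_{L^2(D)}\,\mathcal N\big)$$

*in distribution and with convergence of second moments. Here $\mathcal N\sim N(0,\Sigma)$ is independent of $g$.*

*Proof.* Put

$$\varkappa:=\frac{2-s_*}4,\qquad\theta_0:=\frac{\varkappa\nu}{4d},\qquad\Xi:=h_L^{-\varkappa}.$$

Let $H$ be a power of two with $H\asymp h_L^{\theta_0}$. Then $H^{-d}\Xi^{-\nu/2}\to0$. In Steps 1 and 2, $h=1/N$ is any of the $k$ mesh sizes, and $m:=H/h\asymp N^{1-\theta_0}$.

*Step 1: Extraction of the aliasing term.* Choose $0<c\le1/2$ such that $q_0:=s_*+c<\bar s$ and $q_0\notin\nu\mathbb Z$. Fix $\Theta$ for this $q_0$. Choose $\delta>0$ and $0<\theta<\theta_0$ with

$$\delta+(d+5)\theta<c\theta_0,\qquad s_*-\delta\notin\nu\mathbb Z,$$

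and choose $M$ as in Lemma 5.1.

We apply Proposition 4.2 twice. The scale $m$ lies on one of the finitely many chains $r_1\Theta^j$ with $r_0\le r_1<\Theta r_0$. On this chain we take $Y=0$ and $q=s_*-\delta$. This gives a polynomial with bounded coefficients for which

$$E_n(m)\lesssim m^{n\nu-s_*+\delta},\qquad n\le M.$$

By Lemmas 3.1 (i) and 3.2 (ii), replacing $Y=0$ by $Y_m$ adds $\lesssim m^{-d/2+(n-1)\nu}=m^{n\nu-s_*}$. So the bound persists.

Lemma 3.2 (ii) now allows a second application, with $Y=Y_m$, $r_1=m$, $r_2=m^2$, $q=q_0$ and $\mathsf K\asymp m^{-s_*+\delta}$. It gives a polynomial $\lambda$, depending on $h$, with $|\lambda_n|\lesssim m^{n\nu}$ and

$$E_n(R)\lesssim R^{n\nu}\,m^{c+\delta}R^{-s_*-c}$$

at a scale $R\asymp N^{1-\theta}$ as in Lemma 5.1. The right-hand side of that lemma is then $\lesssim N^{-s_*-c\theta_0+\delta+(d+5)\theta}+N^{-2+(d+3)\theta}$, which is $o(N^{-s_*})$.

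From now on we use the original units. We have shown that, in $L^2(\Omega)$,

$$Z^h-\lambda(t)Z=\int_Dy_h\,a\nabla u^h\cdot\nabla u+o(h^{s_*}),\qquad y_h:=\sigma\,\omega_H*(X_H^\flat-X_H).\tag{6.1}$$

By Lemma 3.2 (ii) and a union bound, $\|y_h\|_{L^\infty(D)}\lesssim h^{s_*}H^{-d}$ in every $L^p(\Omega)$.

*Step 2: Decoupling.* Split $W=W^-+W^+$ into its independent parts with frequencies $|\xi|\le\Xi$ and $|\xi|>\Xi$. Let $g^-$, $Z^-$ and $\mathcal E^-$ be generated by $W^-$, and let $X_H^\pm:=k_H*W^\pm$.

We use three standard estimates, valid in every $L^p(\Omega)$ with $p<\infty$:

$$\|g-g^-\|_\infty\lesssim\Xi^{-\nu/2},\qquad\|\nabla(u-u^h)\|_{L^2}\lesssim h^{\nu/2},\qquad\|\mathcal E\|_\infty\lesssim1.$$

For the first, $g-g^-$ has variance $\lesssim\Xi^{-2\nu}$, and its increments over a distance $|y|$ have variance $\lesssim|y|^{2\nu}$. Kolmogorov's criterion applies.

For the second, differences in the periodic formulation give $\|\nabla u(\cdot+y)-\nabla u\|_{L^2}\le C|y|^{\nu/2}$. Also $\|a-a^\flat\|_\infty\le Ch^{\nu/2}$, so Strang's lemma applies. The constants are polynomial in $e^{\|g\|_\infty}$ and $\|g\|_{C^{\nu/2}}$.

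For the third, use the interior Schauder estimate in the periodic formulation, on balls of radius $(1+\|g\|_{C^{\nu/2}})^{-2/\nu}$.

By Jensen's inequality the moments of $e^{\|g^-\|_\infty}$ are bounded. The energy estimate therefore shows that $\mathcal E$ and $a\nabla u^h\cdot\nabla u$ differ from $\mathcal E^-$ by $\lesssim\Xi^{-\nu/2}$ in $L^p(\Omega;L^1(D))$. Hence the integral in (6.1) equals

$$\sigma\int\psi\,(X_H^\flat-X_H)+o(h^{s_*}),\qquad\psi:=\omega_H*(\mathbf 1_D\mathcal E^-).$$

In the periodic case, convolutions and integrals are taken on the torus. The function $\psi$ depends only on $W^-$, and $\psi\to\mathbf 1_D\mathcal E$ in $L^2$ with respect to both space and probability.

For $j=1,2$ the local suprema of $\nabla^jX_H^-$ are $\lesssim\Xi^j$ in every $L^p(\Omega)$. This follows from the Sobolev embedding on cubes of side $1/\Xi$, since derivatives of order $j\ge1$ have variance $\lesssim\Xi^{2(j-\nu)}$. Taylor expansion at the midpoints bounds the contribution of $X_H^-$ by a multiple of

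$$h^2\big(\|\psi\|_{L^1}\|\nabla^2X_H^-\|_\infty+\|\nabla\psi\|_{L^1}\|\nabla X_H^-\|_\infty\big).$$

In $L^2(\Omega)$ this is $\lesssim h^2\Xi^2=o(h^{s_*})$. Thus there are deterministic numbers $\Lambda_{L,i}$ such that, in $L^2(\Omega)$,

$$h_L^{-s_*}(Z_{L-i}-\Lambda_{L,i}Z)=G_i+o(1),\qquad G_i:=\sigma h_L^{-s_*}\int\psi\,\big((X_H^+)^\flat-X_H^+\big),\tag{6.2}$$

where $\flat$ refers to the mesh size $h_{L-i}$. Given $W^-$, the vector $G$ is centered and Gaussian.

*Step 3: The conditional covariance.* Let $h=h_{L-i}$, and let $\tilde\psi(x)$ be the average of $\psi$ over the cube of side $h$ centered at $x$. The integral in (6.2) pairs $X_H^+$ with the measure

$$\mathsf m_i:=h^d\sum_T\tilde\psi(x_T)\delta_{x_T}-\psi,$$

where $x_T$ is the midpoint of $T$. Poisson summation gives

$$\widehat{\mathsf m}_i(\xi)=\sum_{n\in\mathbb Z^d}(-1)^{n_1+\dots+n_d}\,\widehat{\tilde\psi}(\xi-2\pi n/h)-\widehat\psi(\xi).$$

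The conditional covariance of $G_i$ and $G_j$ is

$$h_L^{-2s_*}(2\pi)^{-d}\int_{|\xi|>\Xi}\sigma^2|\widehat k_H|^2\,\widehat{\mathsf m}_i\,\overline{\widehat{\mathsf m}_j}\,d\xi,$$

with the corresponding Fourier series in the periodic case.

For every $l$ we have $|\widehat\psi(\xi)|\lesssim Z^-(1+H|\xi|)^{-l}$. Also, $\widehat{\tilde\psi}(\xi)=\widehat\psi(\xi)(1+O(h^2|\xi|^2))$ and $|\widehat{\tilde\psi}|\le|\widehat\psi|$. We may therefore restrict the $n$th term of $\widehat{\mathsf m}_i$ to the ball of radius $h_L^{-1/2}$ around $2\pi n/h$. The resulting error is $(Z^-)^2$ times a quantity smaller than any power of $h_L$.

The ball around the origin contributes $\lesssim h_L^{4-2s_*}H^{-4-d}(Z^-)^2$, which tends to zero in $L^1(\Omega)$. On a ball with center $\xi'\ne0$ we have $\sigma^2|\widehat k_H|^2=c_K^2|\xi'|^{-2s_*}(1+o(1))$, uniformly in $\xi'$.

For $i<j$ the common centers are the points $2\pi n/h_{L-i}$. There the sign in $\widehat{\mathsf m}_i$ is $(-1)^{n_1+\dots+n_d}$, and the sign in $\widehat{\mathsf m}_j$ is $+1$. By Plancherel's theorem, the conditional covariance matrix converges in $L^1(\Omega)$ to $c_K^2\|\mathcal E\|_{L^2(D)}^2\Sigma$.

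Since $Z^-\to Z$ in $L^2(\Omega)$, conditioning on $W^-$ gives the stated convergence for $(Z,G)$. Taking expectations in (6.2) shows that $\Lambda_{L,i}=\mathbb EZ_{L-i}/\mathbb EZ+o(h_L^{s_*})$. Hence $\varepsilon_L-G\to0$ in $L^2(\Omega)$.

Finally, with the signs found above,

$$x^T\Sigma x=\sum_{\xi\ne0}|\xi|^{-2s_*}\Big(\sum_{i:\ \xi\in2\pi2^{-i}\mathbb Z^d}\pm x_i\Big)^2.$$

If $i$ is the largest index with $x_i\ne0$, then the term with $\xi=2\pi2^{-i}e_1$ is positive. So $\Sigma$ is positive definite. ∎

## 7. Variance of linear unbiased estimators.

### 7.1. Lower bound.

The order $s_*$ cannot be exceeded, even by nonlinear methods.

**Lemma 7.1.** *Let $d\in\{2,3\}$ and $0<\nu<1$, with either boundary condition. Then $\operatorname{Var}(Z)>0$, and for large $L$,*

$$\gamma_{\min}\gtrsim h_L^{2s_*},\qquad\|Z-\Psi\|_2\gtrsim h_L^{s_*}.$$

*Here $\Psi$ is any square integrable function of the values of $g$ at the midpoints of the levels $1,\dots,L$.*

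*Proof.* Let $b$ be smooth and $1$-periodic. There is a centered Gaussian variable $G_b$, linear in $W$, with $\operatorname{Cov}(G_b,g(x))=b(x)$ on $\bar D$ and $\|G_b\|_2\lesssim\|b\|_{H^{s_*}}$. To construct it, divide the Fourier transform of $b$ by $\widehat K$, after multiplying $b$ by a fixed cutoff in the case of the flow cell. For $F=Z$ or $F=Z_\ell$, the Cameron–Martin formula gives

$$\operatorname{Cov}(F,G_b)=\mathbb E\,\partial_\tau\big|_{\tau=0}F(g+\tau b).$$

For $b=1$ we obtain $\operatorname{Cov}(Z,G_b)=\mathbb EZ>0$, so $\operatorname{Var}(Z)>0$.

Next let $b(x)=\sin^2(\pi x_1/h_L)$, so that $\|G_b\|_2\lesssim h_L^{-s_*}$. This function equals one at the midpoints of level $L$ and vanishes at those of all coarser levels. Thus $Z_L(g+\tau b)=e^\tau Z_L(g)$, while the coarser models do not change. Every combination in (1.1) therefore has covariance $\mathbb EZ_L$ with $G_b$. The Cauchy–Schwarz inequality gives the first bound.

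Finally let $b(x)=\sin^2(2\pi x_1/h_L)$, which vanishes at all the midpoints. Then $G_b$ is independent of $\Psi$. By the Riemann–Lebesgue lemma,

$$\mathbb E[(Z-\Psi)G_b]=\int_Db\,\mathbb E\mathcal E\longrightarrow\tfrac12\mathbb EZ.$$

The Cauchy–Schwarz inequality gives the second bound. ∎

Under (R), Theorem 6.1 and Lemma 7.1 show that the finite element output, multiplied by one deterministic number, is an order optimal use of its input data.

### 7.2. Comparison of the variance bounds.

**Theorem 7.2** (Variance bounds). *Let $d\in\{2,3\}$ and $0<\nu<1$, with either boundary condition, and let $L\to\infty$.*

*(i) The bound for MLMC satisfies*

$$\operatorname{Var}(Z_L-Z_{L-1})\sim\kappa_1^2(4^\nu-1)^2\operatorname{Var}(Z)\,h_L^{4\nu}.$$

*(ii) For every $q<s$,*

$$h_L^{2\nu+d}\lesssim\gamma_{\min}\le\gamma_2\lesssim h_L^{2q}.$$

*(iii) Under* (R) *we have $\gamma_{\min}\asymp\gamma_2\asymp h_L^{2\nu+d}$. For each fixed $k\ge2$,*

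$$\gamma_k\sim c_K^2\,\mathbb E\|\mathcal E\|_{L^2(D)}^2\;\Gamma_k\,h_L^{2\nu+d},\qquad\Gamma_k:=\min\Big\{x^T\Sigma x:\ x\in\mathbb R^k,\ x_0=1,\ \sum_ix_i=0\Big\}.$$

*Proof.* Part (i) follows from Theorem 5.2, since $s>2\nu$. For (ii), combine Lemma 7.1 with the bound

$$\big\|Z_L-(\Lambda_{h_L}/\Lambda_{h_{L-1}})Z_{L-1}\big\|_2\lesssim h_L^q.$$

For (iii), put $\mathsf v:=c_K^2\,\mathbb E\|\mathcal E\|^2_{L^2(D)}$ and $\tau_i:=\mathbb EZ_{L-i}/\mathbb EZ$, so that $\tau_i\to1$. By Theorem 6.1 the covariance matrix of $(Z,\varepsilon_L)$ converges to the positive definite matrix $\operatorname{diag}(\operatorname{Var}(Z),\mathsf v\Sigma)$. Hence, uniformly in $x$,

$$h_L^{-2s_*}\operatorname{Var}\Big(\sum_ix_iZ_{L-i}\Big)=(1+o(1))\Big(h_L^{-2s_*}(\tau^Tx)^2\operatorname{Var}(Z)+\mathsf v\,x^T\Sigma x\Big).$$

Minimize over $x$ with $x_0=1$. Restricting to $\tau^Tx=0$ shows that the upper limit is at most $\mathsf v\Gamma_k$. The minimizers are therefore bounded and satisfy $\tau^Tx\to0$, so the lower limit is at least $\mathsf v\Gamma_k$. The statement about $\gamma_{\min}$ now follows from (ii). ∎

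Table 1 summarizes the result. For general covariance matrices $\gamma_2$ can be far larger than $\gamma_{\min}$ [8, 14]. Under (R) this gap is a bounded factor, whereas the gap between MLMC and $\gamma_2$ grows like $h_L^{2\nu-d}$.

| Case | MLMC bound | $\gamma_2$ and $\gamma_{\min}$ |
|---|---|---|
| $d=2$ | $\asymp h^{4\nu}$ | $\asymp h^{2+2\nu}$ |
| $d=3$, $\nu<1/2$, periodic | $\asymp h^{4\nu}$ | $\asymp h^{3+2\nu}$ |
| $d=3$, $\nu=1/2$ | $\asymp h^2$ | between $h^4$ and $h^{4-\delta}$ |
| $d=3$, $\nu<1/2$, flow cell | $\asymp h^{4\nu}$ | between $h^{3+2\nu}$ and $h^{2+4\nu-\delta}$ |
| $d=3$, $\nu>1/2$ | $\asymp h^{4\nu}$ | between $h^{3+2\nu}$ and $h^{4-\delta}$ |

*Table 1: Orders of the variance bounds for $0<\nu<1$, with $h=h_L$ and arbitrary $\delta>0$.*

### 7.3. Complexity.

We close with a consequence for the case in which all models have a cost. Let $w_\ell$ be the cost of one sample of $Z_\ell$, and let $\mu=(\mathbb EZ_\ell)_{\ell\le L}$. Following [14], SAOB,2 is the estimator of least variance among the linear unbiased estimators of $\alpha^T\mu$ that respect a given budget and couple at most two models. As in [15], we choose $\alpha$ by Richardson extrapolation:

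$$\sum_{i=0}^J\alpha_{L-J+i}\,x^i:=\prod_{j=1}^J\frac{x-4^{-j\nu}}{1-4^{-j\nu}},\qquad\alpha_\ell:=0\quad(\ell<L-J).$$

**Corollary 7.3.** *Suppose that $w_\ell\lesssim h_\ell^{-d'}$ with $0<d'<2s$. Then SAOB,2 with this $\alpha$ estimates $\mathbb EZ$ with root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2})$.*

*Proof.* Choose $q\in(d'/2,s)$. The definition of $\alpha$ gives $\sum_\ell\alpha_\ell\Lambda_{h_\ell}=1$. Theorem 5.2 therefore yields $|\alpha^T\mu-\mathbb EZ|\lesssim h_L^q$, and we choose $L$ with $h_L^q\asymp\varepsilon$.

Fix $\ell_0$ such that $\Lambda_{h_\ell}\in[1/2,2]$ for $\ell\ge\ell_0$. Put $\tilde Z_\ell:=Z_\ell/\Lambda_{h_\ell}$ for these $\ell$, and $\tilde Z_{\ell_0-1}:=0$. For large $L$,

$$\sum_\ell\alpha_\ell Z_\ell=\sum_{\ell=\ell_0}^L\Big(\sum_{j\ge\ell}\alpha_j\Lambda_{h_j}\Big)(\tilde Z_\ell-\tilde Z_{\ell-1}).$$

The inner sums are bounded. So the $\ell$th term couples at most two models and has variance $\lesssim h_\ell^{2q}$. Estimate the terms independently, the $\ell$th one with $\lceil\varepsilon^{-2}h_\ell^{q+d'/2}\rceil$ samples. The total variance is $O(\varepsilon^2)$ and the cost is $O(\varepsilon^{-2}+h_L^{-d'})=O(\varepsilon^{-2})$. With the same budget, SAOB,2 has no larger variance. ∎

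If $d'$ can be taken arbitrarily close to $d$, the corollary covers all our cases except the three-dimensional flow cell with $\nu\le1/4$. In contrast, $\kappa_1>0$ implies that $\mathbb EZ_L-\mathbb EZ\asymp h_L^{2\nu}$ for large $L$. Without extrapolation, and with $w_L\gtrsim h_L^{-d}$, a single sample on the finest level then costs $\gtrsim\varepsilon^{-d/(2\nu)}$.

## 8. Conclusions.

For the effective permeability of a rough lognormal Matérn medium, the leading finite element error is a deterministic multiple of the exact output. Under (R) the remainder is asymptotically mixed Gaussian, with the smallest order that the sampled data allow. This determines the order of all the variance bounds in [14] for these models. The gain in rate over MLMC comes from the regression weights, and larger model groups improve these bounds only by a constant factor.

Our proofs concern this output, uniform tensor meshes and $0<\nu<1$. They do not cover the numerical example in [14], which uses a smoother field, triangular elements and a different output. In the last two rows of Table 1 the upper and lower exponents differ. We expect that a boundary term of order $h^{1+2\nu}$, or a term of order $h^2$, which is not a multiple of $Z$ appears there, so that larger groups improve the rate. We have not proved this.
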